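# Muon Sees the Cacti: Which Motifs of a Pruning Graphon Affect Training?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Graphon Limit Hypothesis of Pham et al. describes a wide pruning mask by the densities of all its finite subgraphs. The kernel built on this description, however, never uses a subgraph that contains a cycle. We ask whether the cycles of a mask can affect infinite-width training, and we give an exact answer for the Muon optimiser. In the feature-learning limit, the predictions of a masked network with a smooth activation are determined by the densities of an explicit family of *cacti*, which are connected graphs with no edge on two cycles. Conversely, two graphons without dead ends that differ on one of these cacti are separated by some training run. For homogeneous masks we obtain a closed form: pruning is equivalent to running Muon on a dense network with a different Newton–Schulz polynomial. Under Random Pruning this polynomial gains a large linear term, so Muon behaves like normalised momentum. Finally, we show that with exact orthogonalisation the graphon does not even determine the order of magnitude of the first step.

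## 1 Introduction

Pham et al. [1] propose to study a pruning method through the graphons to which its masks converge. A graphon records the density of every finite motif, and they suggest that these motifs shape what the network computes. Their Graphon Neural Tangent Kernel (Graphon NTK) uses very few of them. It is built by alternating pointwise maps with averages over neighbours, and these operations never close a cycle. For example, it is the same for random and block-diagonal hidden masks of equal density, although their numbers of 4-cycles are very different.

This leaves open whether the rest of the graphon matters for training. We show that part of it does once the optimiser multiplies gradient matrices. Muon [4] applies an odd polynomial to the gradient $G$ of each hidden layer. On a masked layer, an entry of $GG^\top G$ sums over walks of length three in the mask, and masking the update closes each walk into a 4-cycle. Later steps attach further cycles to the vertices of earlier ones. Informally, our main result is:

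> *A wide sparse network trained by Muon depends on its mask through the densities of these cacti, through every one of them, and through nothing else.*

Our contributions are as follows.

- We prove that Muon has a feature-learning limit on arbitrary masks, at any fixed depth and number of steps, and that it is a function of cactus densities (Theorem 1).
- We prove the converse (Theorem 2). This gives a necessary and sufficient form of the Graphon Limit Hypothesis for Muon (Corollary 1).
- We compute the effect of a homogeneous mask from its singular values (Theorem 3), and show that exact orthogonalisation admits no graphon description (Proposition 1).

Sections 2 and 3 cover related work and the setting. Section 4 states the characterisation, and Section 5 treats homogeneous masks. Sections 6 and 7 conclude and list limitations. The proofs are in Appendices A–C.

## 2 Related work

**Graphons and pruning.** The Graphon NTK [1] generalises the kernel of randomly pruned networks [3]. Pham, Ta and Tran-Thanh [2] prove that masks with factorised saliency scores converge to graphons, and relate generalisation to path densities. These works treat training in the kernel regime, and do not ask which graphons training can tell apart.

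**Feature learning and matrix optimisers.** Feature-learning limits of dense networks are known for SGD [5] and for entrywise adaptive methods [6]. Dey et al. [7] derive scaling rules for SGD and Adam on random masks. Chang et al. [8] find that Muon's advantage over normalised momentum collapses when matrix entries are shuffled, which is close in spirit to Section 5.2. We know of no earlier infinite-width theorem for a matrix optimiser on masked layers.

**State evolution.** The recursion in Lemma 1 is the state evolution for Gaussian matrices with a variance profile, established by Bao, Han and Xu [9] and Han [10]. We include a short proof of the form we need. It compares the law of the trajectory with a product law, an idea from Ben Arous and Guionnet [11], and then applies Talagrand's inequality [12].

**Homomorphism densities.** Tree densities characterise fractional isomorphism of graphs [13, 14] and of graphons [15]. Gai et al. [16] characterise spectral graph neural networks by homomorphism counts. There the graph is the input, whereas here it is the architecture and is observed only through training. Cacti are familiar in random matrix theory, where they encode products of matrices and their diagonals [17, 18].

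## 3 Preliminaries

### 3.1 Masked networks and Muon

The network has $L\ge2$ hidden layers of width $n$:

$$z^1=Ux+b^1,\qquad z^l=W^lh^{l-1}+b^l,\qquad h^l=\sigma(z^l),\qquad f(x)=\tfrac1nV^\top h^L .$$

The activation $\sigma$ is $C^1$ with bounded derivative. For $2\le l\le L$, the matrix $W^l$ carries a mask $M^l\in\{0,1\}^{n\times n}$. Initially the biases are zero, the entries of $U$ and $V$ are $\mathcal N(0,1)$, and the unpruned entries of $W^l$ are $\mathcal N(0,1/n)$, all independent. As in the Graphon NTK, the weights are drawn independently of the mask.

For an example with a $C^1$ loss $\ell$, the *error* is $y=-\nabla\ell(f(x))$. The backward vectors are

$$\delta^L=\sigma'(z^L)\odot Vy,\qquad \delta^l=\sigma'(z^l)\odot (W^{l+1})^\top\delta^{l+1}.$$

Let $G$ be the sum of $\frac1nM^l\odot\delta^l(h^{l-1})^\top$ over the batch. With momentum, $G$ is a fixed linear combination of the current and earlier sums. The Muon step is

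$$W^l\leftarrow W^l+\eta\,M^l\odot p\!\left(\frac{G}{\|G\|_F+\nu}\right),\qquad p(X)=\sum_{r\ge1}p_r\,X(X^\top X)^{r-1}.\tag{1}$$

Here $\nu>0$ is fixed, and $p$ is a fixed odd polynomial with $p_1\neq0$. The learning rate does not depend on $n$, in line with the spectral scaling rule of [19]. We write $R=\{r:p_r\ne0\}$.

The other parameters follow the directions $\delta^1x^\top$ for $U$, $\delta^l$ for $b^l$ and $h^Ly^\top$ for $V$, summed over the batch. Each entry moves by a continuous function, of at most linear growth, of its current and past directions. This covers SGD and Adam.

A *run* specifies the input and output dimensions, finitely many batches and losses, the update rules, a test input and an output coordinate. None of these depends on $n$. Learning rates are nonnegative and may vary with the step and the tensor. The *prediction* of the run is the chosen output after training.

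### 3.2 Layered graphons and cacti

A *layered graphon* is a tuple $\mathcal W=(\mathcal W^2,\dots,\mathcal W^L)$ of measurable maps $[0,1]^2\to[0,1]$. We identify a mask with its step functions. A *layered graph* $H$ is a simple graph whose vertices carry layers $l(a)\in\{1,\dots,L\}$ and whose edges join consecutive layers. Its density is

$$t(H,\mathcal W)=\int\prod_{ab\in E(H),\ l(a)=l(b)+1}\mathcal W^{l(a)}(u_a,u_b)\ \prod_a du_a .$$

Leaving one variable unintegrated gives a *rooted density*. We write $M_n\to\mathcal W$ if all densities converge. Every $\mathcal W$ is such a limit, by sampling [20].

A **$p$-cactus** is a connected layered graph such that

1. no edge lies on two cycles, and
2. every cycle alternates between two consecutive layers and has length $2r$ for some $r\in R$.

Standard Muon takes $p$ to be the fifth iterate of $q(s)=3.4445s-4.7750s^3+2.0315s^5$. Since $q(is)/i$ has positive coefficients, no odd coefficient of $p$ up to degree $5^5$ vanishes. The permitted cycle lengths are then $4,6,\dots,3126$.

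The forward and backward path densities are given by $\alpha_1=\beta_L=1$ and

$$\alpha_l(u)=\int\mathcal W^l(u,v)\alpha_{l-1}(v)\,dv,\qquad \beta_{l-1}(v)=\int\mathcal W^l(u,v)\beta_l(u)\,du .$$

We say that $\mathcal W$ has *no dead ends* if $\alpha_{l-1}(v)\beta_l(u)>0$ for almost every $(u,v)$ with $\mathcal W^l(u,v)>0$. Thus edges lie on input–output paths, while isolated neurons are allowed.

## 4 Cactus densities and sparse training

### 4.1 The infinite-width limit

**Theorem 1 (Cacti suffice).** *For every run there is a function $F$ on layered graphons, which is a uniform limit of polynomials in $p$-cactus densities, such that the prediction $f$ satisfies*

$$\lim_{n\to\infty}\ \sup_{M}\ \mathbb P\big(|f-F(M)|>\varepsilon\big)=0\qquad\text{for every }\varepsilon>0.$$

*The supremum is over all masks of width $n$.*

**Remark 1.** The theorem also holds for Shampoo [21] with fixed positive damping, if all even cycle lengths are permitted (Appendix A.4). When $p$ is linear, the $p$-cacti are the layered trees.

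### 4.2 Every cactus matters

**Theorem 2 (Cacti are necessary).** *Suppose that $\sigma(0)=0$ and $\sigma'(0)\ne0$, as for tanh, GELU, SiLU and the identity. For layered graphons $\mathcal W,\mathcal W'$ without dead ends, the following are equivalent.*

1. *$t(H,\mathcal W)=t(H,\mathcal W')$ for every $p$-cactus $H$.*
2. *$F(\mathcal W)=F(\mathcal W')$ for every run.*
3. *$F(\mathcal W)=F(\mathcal W')$ for every run with squared loss, no momentum, and SGD on $U$, $V$ and the biases.*

**Remark 2.** A prediction mixes many cacti, each decorated with unwanted input–output paths, and the difficulty is to isolate one. We show that runs on disjoint input and output coordinates share a wide network without interacting. A sequence of Muon steps can then arrange the features of $2r$ such runs around one cycle, in a prescribed order. An approximation argument removes the unwanted paths.

### 4.3 Consequences for the Graphon Limit Hypothesis

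**Corollary 1.** *Let $\sigma$ be as in Theorem 2. Suppose that every row and column of each $M_n^l$ has at least $cn$ ones, where $c>0$. Then the predictions of all runs converge in probability if and only if all $p$-cactus densities of $M_n$ converge.*

*Proof.* Sufficiency is Theorem 1. For necessity, we use that pairs consisting of a graphon and a uniformly bounded vertex signal form a compact space in cut distance [22]. Take the layer index as the signal. If some cactus density does not converge, two subsequences converge to layered graphons that differ on it. Both have degrees at least $c$, so Theorem 2 gives a run with two different subsequential limits. ∎

The hypothesis of [1] asks for convergence of each layer separately. For standard Muon this is neither necessary nor sufficient, even when all degrees are constant.

**It is not necessary.** Take $L=2$ and the incidence matrices of two non-isomorphic projective planes of order 9. Their step graphons are not isomorphic, since neither matrix has a repeated row or column. Both matrices satisfy $NN^\top=N^\top N=9I+J$, where $J$ is the all-ones matrix. Their rooted cycle densities are therefore the same constants, and all their cactus densities agree. Masks that alternate between the two have no graphon limit, yet every prediction converges.

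**It is not sufficient.** Let $\mathcal U$ equal $\frac12$ on $[0,\frac12]^2$, equal $1$ on $[\frac12,\frac34]^2\cup[\frac34,1]^2$, and vanish elsewhere. Put $\mathcal U'(u,v)=\mathcal U(1-u,1-v)$. For $L=3$, the pairs $(\mathcal U,\mathcal U)$ and $(\mathcal U,\mathcal U')$ are isomorphic layer by layer. All degrees are $\frac14$, so they also have the same tree densities.

The rooted 4-cycle density of $\mathcal U$ is $1/128$ on the first half of $[0,1]$ and $1/64$ on the second. Consider two 4-cycles, one in each mask, that share a vertex in the middle layer. This cactus has density $2.5/128^2$ in the first pair and $2/128^2$ in the second, so Muon separates them.

## 5 Muon on homogeneous masks

### 5.1 The effective polynomial

Call $\mathcal W$ *cycle-regular* if, in each $\mathcal W^l$, the rooted densities of the edge and of each even cycle are almost everywhere constant on both sides. Constant graphons, block-diagonal graphons with equal blocks, and circulant graphons are examples.

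**Theorem 3 (Pruning changes the polynomial).** *Let $M_n\to\mathcal W$, where $\mathcal W$ is cycle-regular. Suppose that $\mathcal W^l$ has edge density $\rho_l>0$ and, as an integral operator, singular values $\lambda_{l,k}$. Then every run has the same limiting prediction as on the unpruned network in which layer $l$ has initial variance $\rho_l/n$, regulariser $\nu/\sqrt{\rho_l}$, and polynomial*

$$\tilde p_l(s)=\sum_k\lambda_{l,k}\;p\!\left(\frac{\lambda_{l,k}\,s}{\sqrt{\rho_l}}\right)+\frac{p_1s}{\sqrt{\rho_l}}\iint\mathcal W^l(1-\mathcal W^l).\tag{2}$$

**Remark 3.** The second term is a normalised gradient step with no orthogonalisation. It vanishes exactly when $\mathcal W^l$ is $\{0,1\}$-valued almost everywhere.

### 5.2 Random Pruning

For a mask of $1/\rho$ equal diagonal blocks, and for Random Pruning at density $\rho$, formula (2) gives

$$\tilde p_{\rm block}(s)=p(\sqrt\rho\,s),\qquad \tilde p_{\rm random}(s)=\rho\,p(\sqrt\rho\,s)+\sqrt\rho\,(1-\rho)\,p_1s .$$

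Standard Muon has $p_1=3.4445^5\approx485$ and $|p|\le1.21$ on $[0,1]$. At 90% sparsity, $\tilde p_{\rm random}(s)$ is therefore about $138s$, plus a term of size at most $0.121$. On a rank-one gradient with norm well above $\nu$, the effective step is more than 100 times that of the block mask, although both masks have the same Graphon NTK.

The formula also gives a repair in the limit. Replacing $p(s)$ by $p(s)-(1-\rho)p_1s$ in (1) turns $\tilde p_{\rm random}$ into $\rho\,\tilde p_{\rm block}$.

### 5.3 Exact orthogonalisation

The polynomial in (1) is meant to approximate the polar factor of $G$, which sets all nonzero singular values to one. With the exact polar factor, the graphon is no longer enough.

**Proposition 1.** *Take $L=2$, $\sigma=\mathrm{id}$, a scalar output, the scalar input $x=1$ and the loss $-f$. Let $M_n$ be the blow-up of a $k\times k$ Bernoulli$(\rho)$ matrix, where $0<\rho<1$, $k\mid n$ and $k\to\infty$. For every such choice of $k$, the masks converge in probability to the constant graphon $\rho$. With probability tending to one, a single masked polar step on $W^2$ increases $f$ by $\Theta(\eta\sqrt k)$.*

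## 6 Conclusion

The cycles of a pruning graphon affect infinite-width training under Muon, and the relevant motifs are exactly the $p$-cacti. They carry strictly more information than the trees together with the spectrum of each layer, and strictly less than the whole graphon. Masks that the Graphon NTK treats as equivalent can therefore train very differently.

## 7 Limitations and future research directions

**Model.** We assume a $C^1$ activation, which excludes ReLU. We also assume dense input and output layers, masks independent of the weights, and a fixed number of steps.

**Separating runs.** The runs in Theorem 2 use layer-wise schedules, several inputs and outputs, and trainable biases. Biases are unnecessary when the two graphons have the same constant degrees (Appendix B.3). We do not know whether a single constant learning rate suffices.

**Finite width.** We prove no rates and report no experiments. Heuristically, the small singular values of a normalised, randomly masked gradient are of order $n^{-1/2}$, so the linear term in (2) should reach its full size only when $n\gg p_1^2$. Describing the crossover from Proposition 1 to Theorem 3 is open.

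## A Details on the infinite-width limit (proof of Theorem 1)

### A.1 Setup

Index all $N=Ln$ hidden neurons together, and let $M$ be their symmetric adjacency matrix. In Lemmas 1–3 we allow its entries to lie in $[0,1]$. Put $S=M/n$ and $A_{ij}=\sqrt{S_{ij}}\,\xi_{ij}$, where the $\xi_{ij}=\xi_{ji}$ are otherwise independent standard Gaussians. The blocks of $A$ are the initial hidden matrices and their transposes.

Vectors on one layer are extended by zero, and products of vectors are coordinatewise. Write $\langle X\rangle=\frac1n\sum_iX(i)$ and $\|v\|^2=\langle v^2\rangle$. *Whp* means with probability tending to one, uniformly over masks. A vector is *negligible* if, for each $\varepsilon>0$, its norm is at most $\varepsilon$ whp. By the standard net argument, $\|A\|_{\rm op}$ is bounded by a constant whp.

For $l'=l\pm1$ and $r\ge2$, define the *cycle operator*

$$\mathsf C_r^{l,l'}(X_1,\dots,X_{2r-1})(i_0)=n^{1-2r}\sum_{i_1,\dots,i_{2r-1}}M_{i_0i_1}M_{i_1i_2}\cdots M_{i_{2r-1}i_0}\prod_{k=1}^{2r-1}X_k(i_k).$$

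Here $i_k$ lies in layer $l$ for even $k$ and in layer $l'$ for odd $k$. Let $\mathsf C_1^{l,l'}$ be the corresponding block of $S$. Replacing averages by integrals defines the same operators on graphons. They are multilinear, and

$$\|\mathsf C_r(X_1,\dots,X_{2r-1})\|_\infty\le\prod_k\langle|X_k|\rangle.\tag{3}$$

Let $\mathcal R$ be the algebra generated by the rooted $p$-cactus densities and by the unrooted ones, viewed as constant vectors. It contains the layer indicators. It is closed under $S$, under $\langle\cdot\rangle$, and under $\mathsf C_r$ for $r\in R$. Each of its elements is bounded uniformly over masks.

A *simple program* is a recursion

$$a_t(i)=\psi_t\big(\theta(i),\omega_i,u_1(i),\dots,u_{t-1}(i)\big),\qquad u_t=Aa_t,\qquad 1\le t\le T.$$

The $\psi_t$ are bounded Lipschitz functions, and $\theta$ is a finite tuple from $\mathcal R$. The $\omega_i$ are independent standard Gaussian vectors of fixed dimension, independent of $A$, which supply the initial rows of $U$ and $V$. We call the vectors $a_t$ *simple*. Programs can be concatenated, so simple vectors form an algebra.

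Let $\mathcal V$ consist of the random vectors $v$, defined for every mask, such that for each $\varepsilon>0$ some simple $a$ satisfies $\|v-a\|\le\varepsilon$ whp. It contains $\mathcal R$ and the initial columns of $U$ and $V$. Simple vectors are bounded, so each $v\in\mathcal V$ has bounded norm whp and satisfies:

**(UI)** For each $\varepsilon>0$ there is $c>0$ such that, whp, $\|v\mathbf 1_J\|\le\varepsilon$ for all sets $J$ with $|J|\le cn$.

### A.2 Decoupling the neurons

**Lemma 1.** *For every simple program and $\varepsilon>0$, we can couple $(a,u)$ with an array $(\tilde a,\tilde u)$ that has independent rows, so that $\|a_t-\tilde a_t\|+\|u_t-\tilde u_t\|\le\varepsilon$ whp for all $t$. Uniformly over masks and neurons, $\tilde a$ is bounded and $\tilde u$ has bounded fourth moments. Each $\mathbb E\tilde a_t$ is a uniform limit of elements of $\mathcal R$.*

*Proof.* Perturb the program to $u_t=Aa_t+\tau\zeta_t$, with fresh standard Gaussian vectors $\zeta_t$. Whp this moves every vector by $O(\tau)$. It therefore suffices to treat the perturbed program for a fixed small $\tau>0$, on which the constants below may depend. Let $P$ be the law of $(\omega,u)$.

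**The product law.** Under $Q$ the rows are independent. The vector $\omega_i$ is standard Gaussian, $g(i)\sim\mathcal N(0,\Sigma_i)$ is independent of it, $a(i)$ is given by the functions $\psi_t$, and

$$u(i)=g(i)+B_ia(i),\qquad w(i)=\Sigma_i^{-1}g(i),$$

$$\Sigma_i=\tau^2I+\sum_jS_{ij}\,\mathbb E[a(j)a(j)^\top],\qquad B_i=\sum_jS_{ij}\,\mathbb E[a(j)w(j)^\top].$$

This is a recursion in $t$. Indeed, if $a_t$ depends only on $\omega$ and $g_{<t}$, Gaussian regression gives, in each row,

$$\mathbb E[a_tw_s]=0\quad(s\ge t),\qquad \mathbb E[a_tw_{<t}]=(\Sigma_{<t,<t})^{-1}\mathbb E[a_tg_{<t}].\tag{4}$$

So $B_i$ is strictly lower triangular. For $s\le t$, the $(t,s)$ entries of $\Sigma$ and $B$ are obtained by applying $S$ to continuous functions of $\theta$ and the earlier entries, and adding $\tau^2$ on the diagonal of $\Sigma$. These arguments stay in a compact set on which $\Sigma\succeq\tau^2I$. By Weierstrass approximation and induction, all these entries and all $\mathbb Ea_t$ are uniform limits of elements of $\mathcal R$.

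**Relative entropy.** Given $\omega$ and $A$, the density of $u$ under $P$ is the product of the $\mathcal N(0,\tau^2I)$ densities at $u_t-Aa_t$, where $a=a(\omega,u)$. Integrate over $A$ with $u$ fixed. The result is the centred Gaussian density, evaluated at $u$, with covariance $\Gamma\succeq\tau^2I$ given by

$$\Gamma_{(i,t),(j,s)}=\mathbf 1_{i=j}\Big(\tau^2\mathbf 1_{t=s}+\sum_kS_{ik}a_t(k)a_s(k)\Big)+S_{ij}\,a_t(j)a_s(i).$$

The map $g\mapsto u$ is triangular and preserves volume. With $\Sigma=\bigoplus_i\Sigma_i$, we get

$$2\,\mathrm{KL}(Q\|P)=\mathbb E_Q\big[\log\det(\Sigma^{-1}\Gamma)+u^\top\Gamma^{-1}u-w^\top g\big].$$

The first term is at most $\operatorname{tr}(\Sigma^{-1}\Gamma)-NT$, which has mean zero because $\mathbb E\Gamma_{ii}=\Sigma_i$. For the other terms put $d=u-\Gamma w$. Then

$$d(i)=(\Sigma_i-\Gamma_{ii})\,w(i)+\Big(B_i-\sum_jS_{ij}a(j)w(j)^\top\Big)a(i).$$

Both matrices in brackets are centred sums of independent terms from rows $j\ne i$, and their entries have variance $O(1/n)$. Hence $\mathbb E[w^\top d]=0$ and $\mathbb E[d^\top d]=O(1)$. Also $\mathbb E[w^\top(u-g)]=0$ by (4). Since

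$$u^\top\Gamma^{-1}u=w^\top u+w^\top d+d^\top\Gamma^{-1}d,$$

we conclude that $\mathrm{KL}(Q\|P)=O(1)$.

**The coupling.** Tilt the law of the standard Gaussian vector $Z=(\xi,\omega,\zeta)$ by $(dQ/dP)(\omega,u)$. The tilted vector $\tilde Z$ has relative entropy $\mathrm{KL}(Q\|P)$, and the program run on $\tilde Z$ has law $Q$. Talagrand's inequality [12] states that $W_2(\mu,\gamma)^2\le2\,\mathrm{KL}(\mu\|\gamma)$ for the standard Gaussian measure $\gamma$ in any dimension. So we can couple $Z$ and $\tilde Z$ at expected squared Euclidean distance $O(1)$. Then $\|A-\tilde A\|_F$, $\|\omega-\tilde\omega\|$ and $\|\zeta-\tilde\zeta\|$ are $O(n^{-1/2})$ in probability. By induction on $t$, so are the differences between the two programs. ∎

### A.3 Local means

A *quadratic vector* is a finite linear combination of products $vv'$ with $v,v'\in\mathcal V$. Write $X\simeq X'$ if $\langle e(X-X')\rangle\to0$ in probability, uniformly over masks and deterministic $e\in[-1,1]^N$.

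**Lemma 2.** *Fix $r\in R$, quadratic vectors $X_1,\dots,X_{2r-1}$ and $\varepsilon>0$. There are $\varphi_k\in\mathcal R$ such that:*

*(a) $|\langle e(X_k-\varphi_k)\rangle|\le\varepsilon$ whp, uniformly over deterministic $e\in[-1,1]^N$;*

*(b) $\|\mathsf C_r(X_1,\dots,X_{2r-1})-\mathsf C_r(\varphi_1,\dots,\varphi_{2r-1})\|_\infty\le\varepsilon$ whp.*

*Moreover:*

*(c) if $X_k'\simeq X_k$ are quadratic, then $\|\mathsf C_r(X)-\mathsf C_r(X')\|_\infty\to0$ in probability, uniformly over masks;*

*(d) quadratic vectors that have the same law for every mask are equivalent under $\simeq$.*

*Proof.* By Cauchy–Schwarz, $X_k$ is arbitrarily close to a simple vector $a_k$ in the norm $\langle|\cdot|\rangle$. By Lemma 1 and (3), we may replace it by $\tilde a_k$. Choose $\varphi_k$ uniformly close to $\mathbb E\tilde a_k$. Chebyshev's inequality gives (a).

Changing one row of $\tilde a$ changes each coordinate of $\mathsf C_r(\tilde a)$ by $O(1/n)$. Its mean is $\mathsf C_r(\mathbb E\tilde a)+O(1/n)$, because only a fraction $O(1/n)$ of index tuples contain a repetition. McDiarmid's inequality and a union bound give (b).

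For (c), choose $\varphi_k'$ for $X_k'$ in the same way. Taking $e=\operatorname{sign}(\varphi_k-\varphi_k')$ in (a) gives $\langle|\varphi_k-\varphi_k'|\rangle\le3\varepsilon$ for large $n$. Taking $e=\operatorname{sign}\varphi_k$ bounds $\langle|\varphi_k|\rangle$ independently of $\varepsilon\le1$. Now apply (b) and (3).

Finally, (a) depends only on the law of $X_k$, which gives (d). ∎

### A.4 Closure under training

**Lemma 3.** *The class $\mathcal V$ is closed under:*

1. *$v\mapsto Av$;*
2. *coordinatewise continuous functions, of at most linear growth, of finitely many vectors;*
3. *forming $v_0\,\mathsf C_r(v_1v_1',\dots,v_{2r-1}v_{2r-1}')$ for $r\in R$;*
4. *forming the constant vector $\langle vv'\rangle$.*

*Each operation is also stable. That is, for arguments in $\mathcal V$ and $\varepsilon>0$, there is $c>0$ such that, whp, every perturbation of the arguments of norm at most $c$ moves the result by at most $\varepsilon$.*

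*Proof.* Operations 1, 3 and 4 are stable by the bound on $\|A\|_{\rm op}$, by (3) and by Cauchy–Schwarz. For operation 2, use uniform continuity on the coordinates where the arguments are at most a large constant and the perturbation is at most $\sqrt c$. The remaining coordinates form a small fraction of the total, and contribute little by (UI) and linear growth.

By stability, it suffices to prove closure for simple arguments. For operation 1, Lemma 1 and Chebyshev's inequality show that $Aa$ is close whp to its truncation at a large constant, which is simple. For operation 2, approximate the function by a Lipschitz one on the compact range of its arguments. Operations 3 and 4 follow from Lemma 2(b) and 2(a). ∎

*Proof of Theorem 1.* Write a gradient as $G=S\odot\sum_j\delta_jh_j^\top$, a sum with a fixed number of terms. For a binary mask, expanding the matrix product gives

$$\big[M\odot G(G^\top G)^{r-1}\big]v=\sum_{j_1,\dots,j_{2r-1}}\delta_{j_1}\,\mathsf C_r^{l,l-1}\big(h_{j_1}h_{j_2},\ \delta_{j_2}\delta_{j_3},\ \dots,\ h_{j_{2r-1}}v\big).\tag{5}$$

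The transpose has the same form with $\delta$ and $h$ exchanged. Also,

$$\|G\|_F^2=\sum_{j,k}\langle\delta_j\delta_k\,\mathsf C_1(h_jh_k)\rangle.$$

Scalars in $\mathcal V$, such as errors and normalising factors, are bounded whp, so they may be truncated before they enter operation 2. Every forward pass, backward pass and update is thus a finite composition of the four operations.

By Lemmas 3 and 2(a), for each $\varepsilon$ the prediction is within $\varepsilon$ of a polynomial $P_\varepsilon(M)$ in $p$-cactus densities whp. Every layered graphon is a limit of masks, so $|P_\varepsilon-P_{\varepsilon'}|\le\varepsilon+\varepsilon'$ on all layered graphons. Take $F=\lim_{\varepsilon\to0}P_\varepsilon$. ∎

The Shampoo update is $M\odot\big[(\nu I+\sum_sG_sG_s^\top)^{-1/4}G(\nu I+\sum_sG_s^\top G_s)^{-1/4}\big]$. The Gram matrices have bounded norm whp. Approximating the inverse roots by polynomials therefore approximates the update in Frobenius norm by terms of the form (5). This proves Remark 1.

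## B Details on the converse (proof of Theorem 2)

Theorem 1 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. Assume statement 3, and fix mask sequences converging to $\mathcal W$ and $\mathcal W'$.

### B.1 Reduction to linear protocols

A *protocol* trains the network with $\sigma=\mathrm{id}$. Each step has inputs $x_j$ and prescribed errors $y_j$, and changes one tensor. It adds the SGD direction to $U$, $V$ or a bias, or it adds $M\odot G(G^\top G)^{r-1}$ to some $W^l$, where $r\in R$. Scaling the errors gives any real multiple of a step. All vectors of a protocol lie in $\mathcal V$, by (5).

In the linear network, $\delta^l=\delta^l(y)$ does not depend on the input. Neither $\delta^l(y)$ nor $h^{l-1}(x)$ depends on $W^l$.

**Lemma 4.** *Every protocol has the same limiting predictions on $\mathcal W$ and $\mathcal W'$.*

*Proof.* We extend the agreement in statement 3 in three stages. All runs below train one tensor per step.

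**Prescribed errors.** Inductively, choose each label to be the common limiting output plus the desired error. The errors then converge to the desired ones along both sequences. By stability, agreement holds for runs with prescribed errors.

**Linear activation.** Put $\sigma_c(z)=\sigma(cz)/c$ and $\kappa=\sigma'(0)$. Multiply the inputs by $c$, the errors of bias steps by $c$, and all other errors by $1/c$. The $\sigma$-network then computes exactly $c$ times the output of the $\sigma_c$-network. So agreement holds for $\sigma_c$.

As $c\to0$, we have $\sigma_c(z)\to\kappa z$ and $\sigma_c'\to\kappa$ locally uniformly, while $|\sigma_c(z)|\le K|z|$ and $|\sigma_c'|\le K$ for a fixed $K$. By (UI), stability and induction over the operations, the $\sigma_c$-run is arbitrarily close whp to the run with activation $\kappa z$, once $c$ is small. So agreement holds for $\kappa z$. Rescaling $z^l$ and $b^l$ by $\kappa^{1-l}$, and the errors by powers of $\kappa$, reduces to $\kappa=1$.

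**Monomial steps.** Suppose that a Muon run reproduces the protocol so far along both sequences, up to vanishing errors, measured in Frobenius norm for the hidden matrices. Let $G$ be the gradient of the next hidden step. Let $\gamma$ and $\gamma'$ be the two limits of $\|G\|_F$, which exist by Appendix A.

A Muon step with rate 1 and errors $cy_j$, where $c>0$, increases $\sum_jy_j^\top f(x_j)$ by

$$\operatorname{tr}\Big[G^\top p\Big(\frac{cG}{c\|G\|_F+\nu}\Big)\Big]=\frac{c\,p_1}{\nu}\|G\|_F^2+O(c^2).$$

Its limits agree for all $c$, so $\gamma=\gamma'$. For any small $\vartheta>0$ we can therefore choose $c$ so that, along both sequences, a step adds $\eta M\odot p(\vartheta G)+o(1)$. Negative $\eta$ is obtained by negating the errors. These steps leave $G$ unchanged.

For $|R|$ distinct positive numbers $\vartheta_j$, the generalised Vandermonde matrix $(\vartheta_j^{2r-1})_{j,\,r\in R}$ is invertible. Hence each $s^{2r-1}$ with $r\in R$ equals $\sum_j\eta_jp(\vartheta_js)$ for some $\eta_j$. So finitely many Muon steps reproduce the monomial step. ∎

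### B.2 Independent runs in one network

A *gadget* is a protocol that ends with negligible biases, together with finite sets of input and output coordinates that support its data. Its *energies* at layer $l$ are the final vectors $h^l(x)^2$ and $\delta^l(y)^2$, for $x$ and $y$ supported on those coordinates. By Lemma 2(d), moving a gadget to other coordinates preserves its energies up to $\simeq$. An unused coordinate counts as a gadget with no steps.

**Lemma 5.** *Consider finitely many gadgets on disjoint coordinates. If $v$ and $v'$ are forward or backward vectors of two different gadgets, each run alone from the same initialisation, then $vv'\simeq0$. Running the gadgets consecutively gives a gadget, and changes each of their vectors negligibly. This includes vectors evaluated after all the gadgets have finished.*

*Proof.* Negate the initial columns of $U$ and $V$ that belong to one gadget. By induction over its steps, this negates all its vectors and biases and preserves its hidden updates. It does not affect another gadget run alone. So $vv'$ and $-vv'$ have the same law, and Lemma 2(d) gives $vv'\simeq0$.

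By (5) and Lemma 2(c), a hidden update of one gadget, or its transpose, therefore maps the vectors of another gadget to negligible vectors. The gadgets change disjoint columns of $U$ and $V$, and each leaves negligible biases. The remaining claims follow by stability and induction over the passes. ∎

**Lemma 6 (Writing one cycle).** *Let $r\in R$. Suppose that $\delta_0,\dots,\delta_{r-1}$ at layer $l$ and $h_1,\dots,h_r$ at layer $l-1$ are final vectors of $2r$ gadgets on disjoint coordinates. Further steps on $W^l$ can add any multiple of a matrix $K$ such that, for $v\in\mathcal V$ and up to negligible vectors,*

$$Kv=\delta_0\,\mathsf C_r^{l,l-1}\big(h_1^2,\delta_1^2,\dots,\delta_{r-1}^2,\,h_rv\big),\qquad K^\top v=h_r\,\mathsf C_r^{l-1,l}\big(\delta_{r-1}^2,h_{r-1}^2,\dots,h_1^2,\,\delta_0v\big).$$

*Proof.* Regard the list $\delta_0,h_1,\delta_1,\dots,\delta_{r-1},h_r$ as a path with $2r-1$ edges. To its $j$-th edge $\{\delta,h\}$ associate $E_j=S\odot\delta h^\top$. For each $s\in\{\pm1\}^{2r-1}$, take a step of degree $2r-1$ with gradient $\sum_js_jE_j$ and multiplier $2^{1-2r}\prod_js_j$. These steps do not change the $E_j$. Their sum retains only the terms in which each $E_j$ occurs once:

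$$K=M\odot\sum_{\pi}E_{\pi(1)}E_{\pi(2)}^\top E_{\pi(3)}\cdots E_{\pi(2r-1)},$$

where $\pi$ ranges over permutations.

Expand each term as in (5). By Lemmas 5 and 2(c), it acts negligibly unless adjacent factors share the vector along which they are multiplied. In that case $\pi$ is a walk that starts at some $\delta_k$ and uses every edge of the path once. The only such walk runs from $\delta_0$ to $h_r$. ∎

### B.3 Closure rules

Let $\mathcal F_l$ be the space of elements of $\mathcal R$, supported on layer $l$, that are equivalent under $\simeq$ to a linear combination of gadget energies $h^l(x)^2$. Define $\mathcal B_l$ in the same way from the energies $\delta^l(y)^2$.

At initialisation, given $h^{l-1}$, the entries of $h^l$ are independent centred Gaussians with variances $\mathsf C_1((h^{l-1})^2)$. By induction, $h^l(x)^2\simeq\alpha_l$ for a unit vector $x$. Similarly $\delta^l(y)^2\simeq\beta_l$ for a unit vector $y$. So $\alpha_l\in\mathcal F_l$ and $\beta_l\in\mathcal B_l$.

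Let $\mathcal I_l$ be the span of the values of the operators $\mathsf C_r^{l,l-1}$, $r\in R$, with arguments alternately in $\mathcal F_{l-1}$ and $\mathcal B_l$. Let $\mathcal O_l$ be the span of the values of the $\mathsf C_r^{l,l+1}$, with arguments alternately in $\mathcal B_{l+1}$ and $\mathcal F_l$. Let $\mathcal I_1$ and $\mathcal O_L$ be the real constants. Then $\alpha_l\in\mathcal I_l$ and $\beta_l\in\mathcal O_l$.

**Lemma 7.** *For $m,m'\in\mathcal I_l$ and $o,o'\in\mathcal O_l$,*

$$mm'\,\mathcal B_l\subseteq\mathcal F_l,\qquad oo'\,\mathcal F_l\subseteq\mathcal B_l,\qquad\beta_l^2\,\mathcal B_l\subseteq\mathcal B_l.\tag{6}$$

*Moreover, for $\varphi\in\mathcal B_l$, the integral $\int\alpha_l\varphi$ is the same on $\mathcal W$ and $\mathcal W'$.*

*Proof.* We use the following observation for all three rules. Suppose that gadgets indexed by $\eta\in\{-1,0,1\}$ produce the vectors $v+\eta v'$, up to negligible terms. Then

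$$v'^2=\tfrac12(v+v')^2+\tfrac12(v-v')^2-v^2$$

is equivalent to a linear combination of their energies.

**First rule.** Let $l\ge2$. Replace each argument in $m$ by the combination of energies that represents it, and expand by multilinearity. By Lemma 2(c), $m$ is asymptotically equal in supremum norm to a sum $\sum_jc_j\mathsf C_{r_j}(\cdots)$ in which every argument is a single energy. We may use a separate gadget, on its own coordinates, for each argument of each term.

Take one more gadget, with final vector $\delta_0=\delta^l(y)$, and run all the gadgets consecutively. Apply Lemma 6 to each term $j$, with this common $\delta_0$ and multiplier $\eta c_j$. Let $x$ be the sum of the inputs that produce the last arguments of the terms. Cross terms vanish by Lemma 5, so up to a negligible vector

$$h^l(x)=v+\eta\,m\,\delta_0,$$

where $v$ does not depend on $\eta$. Hence $m^2\delta_0^2$ is equivalent to a combination of forward energies. Since $m$ is deterministic and bounded, linear combinations over $\delta_0$ give $m^2\mathcal B_l\subseteq\mathcal F_l$. Polarisation gives the rule for $mm'$.

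For $l=1$, add $\eta\delta^1(y)x^\top$ to $U$, where $x$ is an unused unit input, and evaluate $h^1(x)$.

**Second rule.** For $l<L$, apply the transposed construction to $W^{l+1}$. All terms now share their vector $h_r=h^l(x)$. Evaluating $\delta^l$ at the sum of the errors that produce their vectors $\delta_0$ gives $v+\eta\,o\,h^l(x)$. For $l=L$, add $\eta h^L(x)y^\top$ to $V$, where $y$ is an unused unit output.

**Third rule.** This is trivial for $l=L$. Otherwise, run a gadget with final vector $\delta^l(y)$, and let $y'$ be an unused unit output. Add $\delta^l(y)$ to $b^l$. Then take a step with $r=1$ on $W^{l+1}$, with input $0$ and error $\eta y'$. Up to a vanishing error, it adds $\eta S\odot\delta^{l+1}(y')\delta^l(y)^\top$.

By Lemma 5, this step changes $\delta^l(y)$ negligibly. A bias step with error $-y$ therefore makes $b^l$ negligible again, so we have a gadget. Meanwhile $\delta^l(y')$ has changed by $\eta\beta_l\delta^l(y)$, up to a negligible vector. The observation gives the rule.

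**Readout.** After a gadget, take a step with $r=1$ on $W^l$, or a step on $U$ if $l=1$, with an unused unit input $x$ and error $y$. It increases $y^\top f(x)$ by $\langle\alpha_l\,\delta^l(y)^2\rangle+o(1)$. Apply Lemma 4 and take linear combinations. ∎

Only the third rule trains a bias. If the two graphons have the same constant degrees, then $\beta_l$ is a common constant, and this rule is not needed below.

### B.4 Removing the path factors

Let $\Omega_l$ be the disjoint union of the sets $\{\alpha_l\beta_l>0\}$ for $\mathcal W$ and for $\mathcal W'$. Evaluate $\mathcal F_l$ and $\mathcal B_l$ on both graphons at once, and let $\overline{\mathcal F}_l$ and $\overline{\mathcal B}_l$ be their closures in $L^1(\Omega_l)$.

As there are no dead ends, almost every neuron outside these sets is isolated. The cycle operators therefore read only values on the sets $\Omega_l$. By (3), the rules (6) hold for the closures, also when the arguments defining $\mathcal I_l$ and $\mathcal O_l$ are taken from the closures.

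We use a **division principle**. Let $E$ be a closed subspace of $L^1$ with $a^2E\subseteq E$, where $a$ is bounded and positive almost everywhere. By Weierstrass approximation, $E$ is invariant under multiplication by every continuous function of $a$. For $\varphi\in L^1$ and $k\ge1$, dominated convergence gives $a^k\varphi/\max(a,\varepsilon)^k\to\varphi$ as $\varepsilon\to0$. Hence $a^k\varphi\in E$ implies $\varphi\in E$, and $a^kE$ is dense in $E$.

Take $E=\overline{\mathcal B}_l$. By (6), it is invariant under multiplication by $\beta_l^2$ and by every product $mm'oo'$. We apply the principle repeatedly.

- Taking $o=o'=\beta_l$ and dividing by $\beta_l^2$ gives invariance under $mm'$, and in particular under $\alpha_l^2$.
- Taking $m'=\alpha_l$ and dividing gives invariance under every $m\in\mathcal I_l$.
- Taking $m=m'=\alpha_l$ and $o'=\beta_l$ and dividing gives invariance under every $o\in\mathcal O_l$.
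- Since $\beta_l\in E$, we have $1\in E$.
- Since $\alpha_l^2E\subseteq\overline{\mathcal F}_l$ is dense in $E$, we have $\overline{\mathcal B}_l\subseteq\overline{\mathcal F}_l$.

The density of a $p$-cactus rooted in layer $l$ is a product with one factor for each bridge or cycle at the root. Each factor is a cycle operator, with $r=1$ for a bridge, applied to rooted densities of cacti with fewer edges. By induction on the number of edges, these arguments lie in both closures, so each factor lies in $\mathcal I_l$ or $\mathcal O_l$. Hence every rooted $p$-cactus density lies in $\overline{\mathcal B}_l$.

Finally, let $D(\varphi)$ be the difference between the integrals of $\varphi$ over the two parts of $\Omega_l$. By Lemma 7, $D$ vanishes on $\alpha_l\beta_l^2\mathcal B_l$, which is dense in $\overline{\mathcal B}_l$. So $D$ vanishes on every rooted $p$-cactus density. If $H$ has an edge, its rooted density is zero almost everywhere outside $\Omega_l$, and therefore $t(H,\mathcal W)=t(H,\mathcal W')$. A single vertex has density 1 in both graphons. ∎

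## C Details on homogeneous masks

### C.1 The effective polynomial (proof of Theorem 3)

We omit the layer index. Let $c_r$ be the constant value of $\mathsf C_r(1,\dots,1)$ on $\mathcal W$. Then $c_1=\rho$, and $c_r=\sum_k\lambda_k^{2r}$ for $r\ge2$.

By induction over cacti, each $\varphi\in\mathcal R$ is constant on each layer of $\mathcal W$. Its variance on a layer is a polynomial in cactus densities, so it tends to zero along $M_n$. By Lemma 2 and (3), for quadratic $X_k$ supported on the appropriate layers, the vector

$$\mathsf C_r(X_1,\dots,X_{2r-1})-c_r\prod_k\langle X_k\rangle$$

on the root layer is bounded whp and tends to zero in norm, in probability. By (UI) and stability, the limiting prediction is unchanged if we replace $\mathsf C_r(X)$ by $c_r\prod_k\langle X_k\rangle$ throughout the run.

The modified run uses only operations 1, 2 and 4 of Lemma 3. Apply Appendix A with $R=\{1\}$. It shows that the prediction is approximated by polynomials in tree densities, uniformly over masks with entries in $[0,1]$. The graphon $\mathcal W$ has the same tree densities as the weighted mask with constant entries $\rho_l$. We may therefore take the initial matrices to be dense, with variances $\rho_l/n$.

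Let $\hat G=\frac1n\sum_j\delta_jh_j^\top$ be the unmasked gradient. By (5), the modification replaces $M\odot G(G^\top G)^{r-1}$ by $c_r\hat G(\hat G^\top\hat G)^{r-1}$. It also replaces $\|G\|_F$ by $\sqrt\rho\,\|\hat G\|_F$. The result is dense Muon with regulariser $\nu/\sqrt\rho$ and polynomial

$$\sum_rp_r\,c_r\,(s/\sqrt\rho)^{2r-1}.$$

This equals (2), because $\rho-\sum_k\lambda_k^2=\iint\mathcal W(1-\mathcal W)$. ∎

### C.2 Exact orthogonalisation (proof of Proposition 1)

Let $B$ be the Bernoulli matrix. The mask has the same step graphon as $B$, which converges in probability to $\rho$.

The gradient is $G=M\odot VU^\top/n$, and the step increases $f$ by $\eta\|G\|_*$, where $\|\cdot\|_*$ is the nuclear norm. Let $a_i$ and $a_j'$ be the root mean squares of $V$ and $U$ on blocks $i$ and $j$. Then $G$ has the same nonzero singular values as $k^{-1}\operatorname{diag}(a)B\operatorname{diag}(a')$. The following estimates hold with probability tending to one.

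For the upper bound, $\|G\|_*\le\sqrt k\,\|G\|_F=O(\sqrt k)$.

For the lower bound, the Paley–Zygmund inequality and independence show that a fixed positive fraction of the $a_i$, and of the $a_j'$, are at least $\frac12$. Let $B_0$ be the corresponding submatrix of $B$, whose choice is independent of $B$. Duality of the nuclear and operator norms gives

$$\|G\|_*\ge\frac{\|B_0\|_*}{4k}\ge\frac{\operatorname{tr}\big[B_0^\top(B_0-\rho J)\big]}{4k\,\|B_0-\rho J\|_{\rm op}}=\frac{\Omega(k^2)}{k\cdot O(\sqrt k)}=\Omega(\sqrt k).\qquad∎$$
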